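# The price of time-inconsistency in optimal stopping under model uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract**

We compare the precommitted optimum with the best mild equilibrium in optimal stopping problems where a nonnegative right-continuous reward is evaluated by a divergence risk measure. Suppose that the convex conjugate of the divergence function has a log-concave derivative. Then the ratio of the two values is at most $1+r\le 2$, where $r$ is the total variation radius of the set of models. The bound holds for every filtration and horizon, and the equilibria which yield it come from one standard stopping problem. If the conjugate also grows subexponentially, the constant is exact. It equals $1+\alpha$ for average value at risk at level $\alpha$, and $2$ for power divergences with exponent above one. Among all divergences, the worst-case ratio is one only for relative entropy, and it is infinite if the conjugate grows superexponentially. For bounded rewards and any continuous law-invariant convex risk measure, we identify the sharp guarantee as the envelope of the certainty equivalents below the risk measure. Finally, for average value at risk and continuous rewards, some mixed equilibrium attains the fraction $\alpha$ of the optimum.

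**Keywords** Model uncertainty · Optimal stopping · Time-inconsistency · Equilibrium · Divergence risk measures · Dual representation

**Mathematics Subject Classification (2020)** 60G40 · 91G70 · 91A55

**JEL Classification** C73 · D81 · G12

## 1 Introduction

This paper is concerned with the stopping problem

$$V=\sup_{\tau\in\mathcal T}\rho(Y_\tau),\qquad \rho(X)=\sup_{Q\ll P}\big(E_Q[X]-E[\Phi(dQ/dP)]\big).\tag{1.1}$$

Here $Y$ is a nonnegative reward process, $\mathcal T$ is the set of stopping times, and the convex function $\Phi$ penalises departures from a reference model $P$. Such problems describe the risk of the seller of an American option under model uncertainty. They are time-inconsistent unless $\rho$ is an expectation or an entropic risk measure (Kupper and Schachermayer [15]). A plan that is optimal today may thus be abandoned by someone who applies the same criterion tomorrow.

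There are two established responses. One is to assume commitment and compute $V$. Belomestny and Krätschmer [5] extended the additive dual of Rogers [18] to (1.1), and Belomestny, Hübner and Krätschmer [4] built a Monte Carlo method on this extension. The other, going back to Strotz [20], is to admit only equilibria between the agent's successive selves. For stopping under probability distortion and ambiguity, see Huang et al. [10] and Huang and Yu [11]. Their solution concept is called a *mild* equilibrium in Bayraktar et al. [2].

The introduction of [4] compares these responses. It observes that equilibrium payoffs formally approximate the optimal value from below, that the existing equilibrium theory does not cover general divergences, and that no numerical method for these payoffs is available. This leaves a basic question open: how much of $V$ can an equilibrium achieve? One might expect the losses to accumulate, since every one of infinitely many selves can end the plan.

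We show that they do not accumulate for the usual divergences. Let $W$ be the supremum of the payoffs of mild equilibria, and call the worst-case ratio $V/W$ the *price of time-inconsistency*. Our contribution has four parts.

a) If the derivative of the conjugate $\Phi^*$ is log-concave, then $V\le(1+r)W\le2W$, where $r$ is the total variation radius of the set of models with finite penalty. No Markov structure is needed. The equilibria are constructed from a standard stopping problem with an explicit reward, so that existing algorithms apply.

b) Under the same condition, the price equals $1+r$ when $\Phi^*$ grows subexponentially. For general $\Phi$, it is infinite when $\Phi^*$ grows superexponentially, and it equals one exactly for relative entropy. We also compute it for all ambiguity sets $\{a\le dQ/dP\le b\}$.

c) For bounded rewards and every continuous law-invariant convex risk measure, we determine the best possible lower bound on $W$ in terms of the law of a stopped reward. It is the supremum of the certainty equivalents dominated by $\rho$.

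d) The extremal examples in b) and c) have rewards with jumps. For average value at risk at level $\alpha$ and continuous rewards, some *mixed* equilibrium has a payoff of at least $\alpha V$. The loss $1-\alpha$ has the correct order as $\alpha\to1$.

Let us relate these results to earlier work. Iancu et al. [12] study the best constants between static and iterated risk measures on a given scenario tree, and Xin and Shapiro [22] bound iterated risk measures from above. Our constants are uniform over all trees and concern stopping equilibria. One-sided time-consistency of law-invariant risk measures is studied by Weber [21] and Lacker [16]; the first half of our condition (3.1) is akin to Lacker's log-subadditivity of loss functions. Worst-case ratios for time-inconsistent agents appear in Kleinberg et al. [14] for present bias on graphs. Jin and Yang [13] and Luo and Yu [17] give recent treatments of solution concepts and penalisation for time-inconsistent stopping. Mixed strategies are considered by Christensen and Lindensjö [7], with a different equilibrium concept. We know of no earlier sharp comparison of $V$ and $W$ for (1.1).

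Two of our tools are classical. The choice of the level $v$ in Theorem 3.1 resembles the balanced thresholds used for prophet inequalities (Samuel-Cahn [19]). The proof of Theorem 3.3 uses the excessive functions of Dubins and Savage [8].

Section 2 fixes the setting and Sect. 3 states the main results. Section 4 treats coherent risk measures and mixed equilibria, and Sect. 5 deals with computation. Sections 6–8 contain the proofs.

## 2 Setup

Let $0<T<\infty$, and let $(\Omega,\mathcal F,(\mathcal F_t)_{0\le t\le T},P)$ satisfy the usual conditions, with $\mathcal F_0$ trivial. A *reward* is a nonnegative, adapted, right-continuous process $Y$. The set $\mathcal T$ consists of all $[0,T]$-valued stopping times.

By a *risk measure* we mean a monotone, convex, law-invariant functional $\rho$ on the bounded random variables of an atomless space, with $\rho(0)=0$ and $\rho(X+c)=\rho(X)+c$. We also require continuity: $\rho(X_n)\to\rho(X)$ whenever the $X_n$ are uniformly bounded and converge in law to $X$. Averaging independent copies of $X$ shows that $\rho(X)\ge E[X]$. We regard $\rho$ as a function of laws, and write $\rho_t(X)$ for its value at the conditional law of $X$ given $\mathcal F_t$.

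Let $\Phi:[0,\infty)\to[0,\infty]$ be lower semicontinuous and convex, with $\Phi(1)=0$ and $\Phi(t)/t\to\infty$. We assume that the endpoints $a,b$ of its effective domain satisfy $0\le a<1<b\le\infty$. Write
$$\varphi(z)=\Phi^*(z)=\sup_{t\ge0}\big(tz-\Phi(t)\big),$$
and let a prime denote the right derivative. The function $\varphi$ is finite, convex and nondecreasing, and
$$\varphi(0)=0,\qquad \varphi(z)\ge z,\qquad \varphi'(-\infty)=a,\qquad \varphi'(\infty)=b.$$
In particular, $x+\varphi(-x)$ is nonnegative and tends to infinity as $x\to\infty$. The *divergence risk measure* in (1.1) has the representation (Ben-Tal and Teboulle [6])

$$\rho(X)=\min_x\big(x+E[\varphi(X-x)]\big).\tag{2.1}$$

For bounded $X$, a minimiser can be found between the essential bounds of $X$, so $\rho$ is continuous in the above sense. By monotone convergence, (2.1) extends to $X\ge0$ with $E[\varphi(X)]<\infty$, the minimum being taken over $x\ge0$. The supremum of $Q[D]-P[D]$ over all events $D$ and all $Q$ with finite penalty is, on an atomless space,
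$$r=\frac{(b-1)(1-a)}{b-a},$$
read as $1-a$ if $b=\infty$.

**Definition 2.1** A stopping time $\tau$ is an *equilibrium* if for every $t\in[0,T)$,
$$\rho_t(Y_\tau)\ge Y_t\quad\text{a.s. on }\{\tau>t\}.\tag{2.2}$$
We denote by $W$ the supremum of $\rho(Y_\tau)$ over all equilibria. The *price of time-inconsistency* $\Pi(\rho)\in[1,\infty]$ is the infimum of the constants $C$ such that $V\le CW$ for all filtered spaces and all bounded rewards.

This is the path-dependent form of the mild equilibrium of [10, 11]. The policy is to continue before $\tau$ and to stop at all times from $\tau$ on. By (2.2), no self before $\tau$ gains by stopping. A self at or after $\tau$ gains nothing by continuing, because its successors stop immediately. Since $\tau=0$ is always an equilibrium, it is the best equilibrium that is of interest. Our results on $W$ are unchanged if (2.2) is required at all stopping times.

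**Example 2.2**

1) Average value at risk at level $\alpha\in(0,1)$, denoted by $AV@R_\alpha$, has $\varphi(z)=z^+/(1-\alpha)$ and $r=\alpha$.

2) The entropic risk measure $\gamma^{-1}\log E[e^{\gamma X}]$, $\gamma>0$, has $\varphi'(z)=e^{\gamma z}$.

3) The power divergence $\Phi(t)=(t^p-pt+p-1)/(\gamma p(p-1))$, with $p>1$ and $\gamma>0$, has $\varphi'(z)=((1+\gamma(p-1)z)^+)^{1/(p-1)}$ and $r=1$. The case $p=2$ is the $\chi^2$-divergence.

## 3 Equilibrium payoffs and the optimal value

Our first result uses the condition

$$\varphi'(s+t)\le\varphi'(s)\varphi'(t)\quad\text{and}\quad\varphi'(s)\varphi'(-s)\le1\qquad\text{for all }s,t>0.\tag{3.1}$$

It holds whenever $\varphi'$ is log-concave, and hence throughout Example 2.2. Indeed, $\log\varphi'$ is then concave and nonnegative on $[0,\infty)$, and therefore subadditive there. Moreover, either $\varphi'$ vanishes on $(-\infty,0)$, or it is continuous at $0$ with $\varphi'(0)=1$. Both cases give the second inequality.

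For $v\ge0$, define the convex increasing bijection $\ell_v:\mathbb R\to\mathbb R$ by

$$\ell_v(y)=\varphi\big((y-v)^+\big)-(v-y)^+.\tag{3.2}$$

**Theorem 3.1** *Let $\rho$ be a divergence risk measure satisfying (3.1), and let $E[\varphi(\sup_tY_t)]<\infty$. There is a unique $v\ge0$ with*
$$\sup_{\tau\in\mathcal T}E[\ell_v(Y_\tau)]=0.\tag{3.3}$$
*Let $U$ be the Snell envelope of $\ell_v(Y)$. For every $\eta>0$, the stopping time*
$$\tau_\eta=\inf\{t:U_t\le\ell_v(Y_t)+\eta\}$$
*is an equilibrium with $\rho(Y_{\tau_\eta})\ge v-\eta$. If $Y$ is continuous, this also holds for $\eta=0$. Moreover,*
$$v\le W\le V\le(1+r)v.$$

The next theorem shows that exponential growth of $\varphi$ is the critical case.

**Theorem 3.2** *Let $\rho$ be a divergence risk measure.*

1) *If $\liminf_{z\to\infty}z^{-1}\log\varphi(z)=0$, then $\Pi(\rho)\ge1+r$. If (3.1) holds as well, then $\Pi(\rho)=1+r$.*

2) *If $\limsup_{z\to\infty}z^{-1}\log\varphi(z)=\infty$, then $\Pi(\rho)=\infty$.*

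3) *We have $\Pi(\rho)=1$ if and only if $\rho$ is entropic.*

In particular, $\Pi(AV@R_\alpha)=1+\alpha$. The price is $2$ for every power divergence in Example 2.2, although these converge to relative entropy as $p\downarrow1$. The example $\varphi'(z)=\exp(z+z^3)$ shows that the first inequality in (3.1) cannot be dropped from Theorem 3.1.

We now turn to an arbitrary risk measure. Let $\mathcal L$ be the set of all continuous, strictly increasing $\ell:[0,\infty)\to\mathbb R$ with

$$E[\ell(X)]\le\ell\big(\rho(X)\big)\quad\text{for all bounded }X\ge0.\tag{3.4}$$

It contains the identity. Put
$$\rho^\flat(X)=\sup_{\ell\in\mathcal L}\ell^{-1}\big(E[\ell(X)]\big).$$
Each certainty equivalent $\ell^{-1}(E[\ell(\cdot)])$ is time-consistent, and $\rho^\flat$ is the envelope of those lying below $\rho$.

**Theorem 3.3** *Let $\rho$ be any risk measure in the sense of Sect. 2.*

1) *For every bounded reward, $W\ge\sup_{\tau\in\mathcal T}\rho^\flat(Y_\tau)$.*

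2) *Let $X\ge0$ be bounded and let $w>\rho^\flat(X)$. On a Brownian filtration, there are uniformly bounded, piecewise constant rewards $Y^k$ such that $Y^k_T\to X$ in law and every equilibrium for $Y^k$ has a payoff of at most $w$.*

3) *$\Pi(\rho)$ is the supremum of $\rho(X)/\rho^\flat(X)$ over all bounded $X\ge0$ with $E[X]>0$.*

**Remark 3.4** The proof shows that $\Pi(\rho)$ is also the best constant in
$$\rho(X)\le C\,\rho_0\circ\rho_1\circ\cdots\circ\rho_{n-1}(X),\qquad X\ge0,$$
over all $n$ and all finite scenario trees. For example, iterated $AV@R_\alpha$ is never below the fraction $1/(1+\alpha)$ of static $AV@R_\alpha$, however many periods there are.

## 4 Specification for coherent risk measures

Suppose that $\Phi$ vanishes on $[a,b]$ and is infinite elsewhere, where $b<\infty$. Then $\rho$ is the upper expectation over $\{Q:a\le dQ/dP\le b\}$, and $\varphi(z)=bz^+-az^-$. The case $a=0$ is average value at risk. Condition (3.1) holds only for $ab\le1$, but the price can be found in all cases.

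**Theorem 4.1** *For this risk measure with $a>0$, put $\varepsilon=(1-a)/(b-a)$. Then*
$$\Pi(\rho)=\max_{1\le y\le\varepsilon^{-a}}\Big(1+\varepsilon\big(by-y^{1/a}\big)\Big).$$

For fixed $a>0$, this tends to infinity with $b$. Hence the second inequality in (3.1) cannot be dropped from Theorem 3.1 either.

For the rest of this section, let $\rho=AV@R_\alpha$, and write
$$m=1-\alpha,\qquad f_x(y)=x+(y-x)^+/m.$$
A *mixed rule* is an adapted, nondecreasing, right-continuous process $A$ with $A_{0-}=0$ and $A_T=1$. It stops when $A$ first reaches an independent uniform random variable. Its payoff is therefore
$$\inf_xE\Big[\int_{[0,T]}f_x(Y_s)\,dA_s\Big].$$
We call $A$ a *mixed equilibrium* if

$$E\Big[\int_{(t,T]}\big(f_x(Y_s)-Y_t\big)\,dA_s\,\Big|\,\mathcal F_t\Big]\ge0\qquad\text{for all }t<T,\ x\in\mathbb R.\tag{4.1}$$

This says that, given $\mathcal F_t$ and the fact that the rule has not yet stopped, the average value at risk of the stopped reward is at least $Y_t$. For $A=1_{[\tau,T]}$, it reduces to (2.2).

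**Theorem 4.2** *Let $\rho=AV@R_\alpha$.*

1) *If $Y$ is continuous and $E[\sup_tY_t]<\infty$, there is a mixed equilibrium with a payoff of at least $\alpha V$.*

2) *For every $\eta>0$, there is a bounded continuous reward on a Brownian filtration with $V\ge1+\alpha(1-\alpha)/4-\eta$ for which every mixed equilibrium has a payoff of at most $1$.*

Together with Theorem 3.1, this places the worst-case ratio for continuous rewards and mixed equilibria between $1+\alpha(1-\alpha)/4$ and $\min(1+\alpha,1/\alpha)$. Its excess over $1$ is thus of order $\alpha(1-\alpha)$. We do not determine its exact value. Nor do we claim that $1+\alpha$ is sharp for continuous rewards on a Brownian filtration.

**Remark 4.3** The equilibrium concept matters. In discrete time, a self that is told to stop can change the outcome by continuing for one period. Backward induction then gives stopping times $\tau_j$ and values $J_j=\max(Y_j,\rho_j(Y_{\tau_{j+1}}))$. By (2.1), we have $J_j\ge E[J_{j+1}|\mathcal F_j]$, and so
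$$J_0\ge\sup_\tau E[Y_\tau]\ge(1-\alpha)V.$$
This constant is sharp. Take independent events $D,D'$ of probability $m$, revealed at times $1$ and $2$, and let $Y_0=0$, $Y_1=1_D$ and $Y_2=(1+\eta)1_{D\cap D'}$. Then $V\ge1$ and $J_0=(1+\eta)m$.

## 5 Computing the equilibria

The left-hand side of (3.3) is convex in $v$ and has slope at most $-1$. So $v$ can be found by bisection, with any algorithm for standard stopping problems. The next result shows that the construction is stable under numerical errors. It also gives a pathwise dual with a surely optimal martingale, as in [18, 5]. Let $\mathcal M_0$ be the set of right-continuous martingales starting at $0$.

**Proposition 5.1** *Let the assumptions of Theorem 3.1 hold.*

1) *Let $0\le w\le v$, and let $\tau$ be $\delta$-optimal for the standard problem with reward $\ell_w(Y)$. Then $\rho(Y_\tau)\ge w-\delta$, and for every $\sigma\in\mathcal T$,*
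$$E\big[\big(Y_\sigma-\rho_\sigma(Y_\tau)\big)^+1_{\{\sigma<\tau\}}\big]\le\delta.$$

2) *If $M^*$ is the martingale part of $U$, then*
$$v=\min_{M\in\mathcal M_0}\operatorname*{ess\,sup}\ \sup_{t\le T}\big(Y_t-\ell_0^{-1}(M_t)\big)=\sup_{t\le T}\big(Y_t-\ell_0^{-1}(M_t^*)\big)\quad\text{a.s.}$$

The usual gap between primal and dual bounds for the reward $\ell_w(Y)$ therefore also bounds the expected violation of (2.2). The payoff $\rho(Y_\tau)$ of the resulting rule is given by the one-dimensional minimisation (2.1). Note that this procedure produces equilibria with the guaranteed payoff. They need not attain $W$.

## 6 Proofs of the main results

### 6.1 Preparations

The first lemma is a consequence of the classical theory of $\eta$-optimal stopping times (El Karoui [9]).

**Lemma 6.1** *Let $Z$ be adapted and right-continuous with $E[\sup_t|Z_t|]<\infty$. Let $U$ be its Snell envelope and $\tau=\inf\{t:U_t\le Z_t+\eta\}$, where $\eta>0$. Then $E[U_\tau]=U_0$, $E[Z_\tau]\ge U_0-\eta$, and for all $\sigma\in\mathcal T$,*
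$$E[Z_\tau|\mathcal F_\sigma]\ge Z_\sigma\quad\text{on }\{\sigma<\tau\}.$$
*For continuous $Z$, one may take $\eta=0$.*

*Proof* Choose $\sigma_n$ with $E[Z_{\sigma_n}]\to U_0$. Since $E[Z_{\sigma_n}]\le U_0-\eta P[\sigma_n<\tau]$, we have $P[\sigma_n<\tau]\to0$. As $U$ is a supermartingale of class (D),
$$E[Z_{\sigma_n}]\le E[U_{\sigma_n\wedge\tau}]\longrightarrow E[U_\tau].$$
Thus $E[U_\tau]=U_0$, and $U$ stopped at $\tau$ is a martingale. For continuous $Z$ and $\eta=0$, this is the optimality of the first contact time [9]. Right-continuity gives $Z_\tau\ge U_\tau-\eta$. Hence $E[Z_\tau]\ge U_0-\eta$, and on $\{\sigma<\tau\}$ we get $E[Z_\tau|\mathcal F_\sigma]\ge U_\sigma-\eta>Z_\sigma$. □

For divergences, (3.4) follows from a pointwise inequality.

**Lemma 6.2** *Let $\ell:[0,\infty)\to\mathbb R$ be convex and strictly increasing, with*
$$\ell(y)\le\ell(x)+\ell'(x)\varphi(y-x)\qquad\text{for all }x,y\ge0.\tag{6.1}$$
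*Then $E[\ell(X)]\le\ell(\rho(X))$ for all $X\ge0$ with $E[\varphi(X)]<\infty$.*

*Proof* Let $x\ge0$ be a minimiser in (2.1). By (6.1) and convexity,
$$E[\ell(X)]\le\ell(x)+\ell'(x)\big(\rho(X)-x\big)\le\ell\big(\rho(X)\big).\qquad\square$$

A *tree* consists of a finite probability space, a filtration $\mathcal G_0\subseteq\dots\subseteq\mathcal G_n$ with $n\ge1$ and $\mathcal G_0$ trivial, and a $\mathcal G_n$-measurable *payoff* $X\ge0$. Put $R_n=X$, and let $R_j$ be the value of $\rho$ at the conditional law of $R_{j+1}$ given $\mathcal G_j$. We call $R_0$ the *iterated value* of the tree.

**Lemma 6.3** *Let $\rho$ be any risk measure. For every tree and every $\eta>0$, there is a piecewise constant reward $Y\le\max X+\eta$ on a Brownian filtration such that $Y_T$ has the law of $X$ and $W=R_0+\eta$. In particular, if $\Pi(\rho)$ is finite, then*
$$\rho(X)\le\Pi(\rho)R_0.\tag{6.2}$$

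*Proof* Choose $0=t_0<s_0<t_1<\dots<s_{n-1}<t_n=T$. Run through the tree, using the Brownian increment over $[s_j,t_{j+1}]$ to select the transition from generation $j$ to generation $j+1$. With $\eta_j=\eta(n-j)/n$, define
$$Y=R_j+\eta_j\ \text{ on }[t_j,s_j),\qquad Y=0\ \text{ on }[s_j,t_{j+1}),\qquad Y_T=X.$$

Let $\tau$ be an equilibrium. We show that $\tau<s_j$ a.s. for $j=n-1,\dots,0$. On the event $D=\{\tau\ge s_j\}\in\mathcal F_{s_j}$, we have $Y_\tau\le R_{j+1}+\eta_{j+1}$. This is clear for $j=n-1$, and follows from the induction hypothesis otherwise. Therefore
$$\rho_{s_j}(Y_\tau)\le R_j+\eta_{j+1}\quad\text{on }D.$$
On the other hand, (2.2) gives $\rho_t(Y_\tau)\ge R_j+\eta_j$ on $D$ for $t\in[t_j,s_j)$. Let $t\uparrow s_j$ along a sequence. By martingale convergence and continuity of the filtration, the conditional laws of $Y_\tau$ converge weakly a.s. Continuity of $\rho$ then yields $\rho_{s_j}(Y_\tau)\ge R_j+\eta_j$ on $D$. Since $\eta_j>\eta_{j+1}$, we conclude that $P[D]=0$.

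Thus $\tau<s_0$ and $Y_\tau=R_0+\eta$. As $V\ge\rho(X)$, letting $\eta\downarrow0$ gives (6.2). □

### 6.2 Proof of Theorem 3.1

*Step 1: The level $v$.* The function $F(w)=\sup_\tau E[\ell_w(Y_\tau)]$ is finite, convex and lower semicontinuous on $[0,\infty)$, and hence continuous. We have $F(0)\ge0$. Since $\ell_w'\ge1$, we also have $F(w+s)\le F(w)-s$ for $s\ge0$. So $F$ has a unique zero $v$.

*Step 2: Each $\ell=\ell_w$ satisfies (6.1).* We first note that
$$\ell'(x+s)\le\ell'(x)\varphi'(s)\qquad\text{for }x\in\mathbb R,\ s>0.\tag{6.3}$$
For $x\ge w$, this follows from the first part of (3.1) and $\varphi'(0)\ge1$. For $x<w$, we have $\ell'(x)=1$ and $\ell'(x+s)\le\varphi'(s)$ by monotonicity. Applying (6.3) at $x-s$ and using the second part of (3.1), we get
$$\ell'(x-s)\ge\ell'(x)/\varphi'(s)\ge\ell'(x)\varphi'(-s).\tag{6.4}$$
Integrating (6.3) over $s\in(0,y-x)$ gives (6.1) for $y>x$. Integrating (6.4) over $s\in(0,x-y)$ gives it for $y<x$.

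*Step 3: The equilibrium property.* Apply Lemma 6.1 to $Z=\ell_v(Y)$, and Lemma 6.2 to conditional laws. On $\{\sigma<\tau_\eta\}$, we obtain
$$\ell_v(Y_\sigma)\le E[\ell_v(Y_{\tau_\eta})|\mathcal F_\sigma]\le\ell_v\big(\rho_\sigma(Y_{\tau_\eta})\big).$$
Hence $\tau_\eta$ is an equilibrium. In the same way,
$$\ell_v\big(\rho(Y_{\tau_\eta})\big)\ge E[\ell_v(Y_{\tau_\eta})]\ge-\eta=\ell_v(v-\eta).$$
This gives $\rho(Y_{\tau_\eta})\ge v-\eta$, and so $W\ge v$.

*Step 4: The upper bound.* Let $\tau\in\mathcal T$, $X=Y_\tau$ and $e=E[X\wedge v]$. By (3.3),
$$E\big[\varphi\big((X-v)^+\big)\big]\le E[(v-X)^+]=v-e.$$
Take $x=v$ in (2.1), and use that $\varphi(z)\le az$ for $z\le0$. This yields
$$\rho(X)\le v+(1-a)(v-e),\tag{6.5}$$
which settles the case $b=\infty$. If $b<\infty$, take $x=0$ and use that $\varphi(X)\le\varphi((X-v)^+)+b(X\wedge v)$. This yields
$$\rho(X)\le v+(b-1)e.\tag{6.6}$$
Average (6.5) and (6.6) with the weights $(b-1)/(b-a)$ and $(1-a)/(b-a)$. The terms in $e$ cancel, and we obtain $\rho(X)\le(1+r)v$. □

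### 6.3 Proof of Theorem 3.3

1) Let $\ell\in\mathcal L$. As in Step 3 above, Lemma 6.1 and (3.4) give equilibria $\tau_\eta$ with
$$\ell\big(\rho(Y_{\tau_\eta})\big)\ge\sup_\tau E[\ell(Y_\tau)]-\eta.$$
Hence $W\ge\ell^{-1}(E[\ell(Y_\tau)])$ for every $\tau\in\mathcal T$.

2) Fix $v\in(\rho^\flat(X),w)$ and $K>w$ with $X\le K$. For $y\in[0,K]$, let $\mathcal K_y$ be the set of laws on $[0,K]$ of payoffs of trees with iterated value at most $y$. It contains the point mass $\delta_y$.

Finitely many trees can be attached to a common root, after their depths have been equalised by trivial steps. By monotonicity of $\rho$, this has two consequences. First, $\mathcal K_y$ is convex. Second, if $Z$ takes finitely many values in $[0,K]$ and $\nu_z\in\mathcal K_z$ for each of these values, then
$$\sum_zP[Z=z]\,\nu_z\in\mathcal K_{\rho(Z)}.\tag{6.7}$$

By Lemma 6.3 with $\eta=w-v$, it suffices to show that the law of $X$ lies in the weak closure of $\mathcal K_v$. Suppose that it does not. By separation, there is $f\in C([0,K])$ with $E[f(X)]>h(v)$, where
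$$h(y)=\sup_{\nu\in\mathcal K_y}\int f\,d\nu.$$
The function $h$ is nondecreasing and satisfies $h\ge f$.

We claim that $h$ is continuous. Convexity gives $\rho(\theta Z)\le\theta\rho(Z)$ for $\theta\in[0,1]$. So multiplying the payoff of a tree by $\theta$ maps $\mathcal K_y$ into $\mathcal K_{\theta y}$. If $\omega$ is the modulus of continuity of $f$, it follows that
$$0\le h(y)-h(\theta y)\le\omega\big((1-\theta)K\big).$$
This proves continuity on $(0,K]$. Since $\rho$ dominates the expectation, every law in $\mathcal K_y$ has mean at most $y$. Hence $h(y)\to f(0)=h(0)$ as $y\downarrow0$.

By (6.7), we have $E[h(Z)]\le h(\rho(Z))$ for finitely valued $Z$. By continuity of $h$ and $\rho$, this extends to all $Z$ with values in $[0,K]$. Consequently $\ell(y)=h(y\wedge K)+\delta y$ belongs to $\mathcal L$ for every $\delta>0$. As $E[h(X)]>h(v)$, we have $E[\ell(X)]>\ell(v)$ for small $\delta$. This contradicts $v>\rho^\flat(X)$.

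3) Part 1) shows that $\Pi(\rho)$ is at most the stated supremum. Conversely, part 2) gives
$$\rho(X)=\lim_k\rho(Y_T^k)\le\Pi(\rho)\,w\qquad\text{for every }w>\rho^\flat(X).$$
This completes the proof. The same limit, taken along the trees in $\mathcal K_v$, shows that the constant in (6.2) is optimal, as stated in Remark 3.4. □

### 6.4 Proof of Theorem 3.2

1) Choose $a<a'<1<b'<b$, and let $D$ be an event of probability $\varepsilon=(1-a')/(b'-a')$. The density $b'1_D+a'1_{D^c}$ has a finite penalty $c$. Therefore
$$\rho(v1_D)\ge\varepsilon b'v-c\qquad\text{for all }v>0.\tag{6.8}$$

Fix $v>0$, take $L>v$ and put $q=v/\varphi(L)$. Consider the following tree with two steps. The first step reveals $D$. On $D$, the payoff is $v$. On $D^c$, it is $L$ with probability $q$ and $0$ otherwise. Taking $x=0$ in (2.1) shows that the latter lottery has risk at most $v$. Hence $R_0\le v$.

To estimate the risk of the payoff $X$, put
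$$H(x)=x+\varepsilon\varphi(v-x)+(1-\varepsilon)\varphi(-x).$$
We have $\min H=\rho(v1_D)\le v$, and there is $x_0>0$ with $H\ge2v$ on $[x_0,\infty)$. Since $\varphi(-x)\le0$ for $x\ge0$, we obtain for $L>x_0$ that
$$\rho(X)\ge\min_{0\le x\le L}\big(H(x)+(1-\varepsilon)q\,\varphi(L-x)\big)\ge\rho(v1_D)+(1-\varepsilon)v\,\frac{\varphi(L-x_0)}{\varphi(L)}.$$
The last quotient has upper limit $1$ as $L\to\infty$, since otherwise $\varphi$ would grow at least exponentially. By (6.2) and (6.8),
$$\Pi(\rho)\ge1+\varepsilon(b'-1)-c/v.$$
Let $v\to\infty$, and then $a'\downarrow a$ and $b'\uparrow b$. This gives $\Pi(\rho)\ge1+r$. Under (3.1), Theorem 3.1 gives the reverse inequality.

2) Put $q=1/\varphi(2)$. For $w\ge2$, a lottery that pays $w$ with probability $q$ and $0$ otherwise has risk at most $w-1$; take $x=w-2$ in (2.1). Let $X_n=n+1$ if $n$ independent trials with success probability $q$ all succeed, and $X_n=0$ otherwise. If the trials are revealed one at a time, then $R_0\le1$. On the other hand,
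$$\rho(X_n)\ge\min_{0\le x\le n+1}\big(x+\varphi(-x)+q^n\varphi(n+1-x)\big)\ge\min\Big(\inf_{x\ge n/2}\big(x+\varphi(-x)\big),\ q^n\varphi(n/2)\Big).$$
The right-hand side tends to infinity along a subsequence. By (6.2), $\Pi(\rho)=\infty$.

3) If $\rho$ is entropic, the choice $\ell(y)=e^{\gamma y}$ shows that $\rho^\flat=\rho$. Conversely, let $\Pi(\rho)=1$, so that $\rho^\flat=\rho$ by Theorem 3.3.

We first show that $x+\varphi(-x)$ vanishes only at $x=0$. Otherwise $\varphi(z)=z$ on an interval of positive length, and so $\rho(X)=E[X]$ whenever $X$ has sufficiently small oscillation. By (3.4), every $\ell\in\mathcal L$ is then locally concave, and hence concave. This gives $\rho=\rho^\flat=E$, which contradicts (6.8).

Let $s<0<z$ be points of differentiability of $\varphi$. By continuity of $\rho$, there is a random variable $X$ with $\rho(X)=0$ which takes exactly the values $s$ and $z$, each with positive probability. Let $\widetilde X$ equal $X$ or $0$ according to an independent fair coin. If the coin is revealed first, the payoff $\widetilde X-s$ has iterated value $-s$. So (6.2) gives $\rho(\widetilde X)\le0$. For a minimiser $x$ in (2.1), this reads
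$$\big(x+E[\varphi(X-x)]\big)+\big(x+\varphi(-x)\big)\le0.$$
Both summands are nonnegative, so both vanish. Thus $x=0$, and $0$ is also a minimiser for $X$. It follows that $E[\varphi(X)]=0$ and $E[\varphi'(X)]=1$. As $\varphi(z)>0$, these equations imply $\varphi(s)<0$ and
$$\frac{\varphi'(z)-1}{\varphi(z)}=\frac{\varphi'(s)-1}{\varphi(s)}.$$
Since $s$ and $z$ were arbitrary, $\varphi'=1+\gamma\varphi$ almost everywhere for some constant $\gamma$. We have $\gamma>0$ because $b>1$. Hence $\varphi(z)=(e^{\gamma z}-1)/\gamma$. □

## 7 Proofs of Theorems 4.1 and 4.2

### 7.1 Proof of Theorem 4.1

If $ab\le1$, the maximum is attained at $y=1$ and equals $1+r$, so Theorem 3.2 applies. Let $ab>1$ and $y_1=(ab)^{a/(1-a)}$. The maximum is then attained at $y_*=\min(y_1,\varepsilon^{-a})$.

*Upper bound.* Put $\ell(y)=y$ on $[0,1]$ and $\ell(y)=y^{1/a}$ on $[1,y_1]$, and continue $\ell$ affinely with slope $b$ beyond $y_1$. This function is convex, with $1\le\ell'\le b$ and $\ell(x)\ge ax\ell'(x)$.

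The bounds on $\ell'$ give (6.1) for $y>x$. For $0\le y<x$, it follows from
$$\frac{\ell(x)-\ell(y)}{x-y}\ge\frac{\ell(x)}x\ge a\ell'(x).$$
Hence $\ell\in\mathcal L$. Both $\rho$ and $\rho^\flat$ are positively homogeneous. By Theorem 3.3, it therefore suffices to bound $\rho(X)$ when $\rho^\flat(X)=1$, and in that case $E[\ell(X)]\le1$.

Put $c=b/\ell'(y_*)\ge1$, so that $cy_*^{1/a}=aby_*$, and let $x=\varepsilon by_*$. The tangent at $y_*$ gives
$$c\ell(y)\ge by-(1-a)by_*=by-(b-a)x.$$
We also have $c\ell(y)\ge ay$. Thus for $y\ge0$,
$$x+\varphi(y-x)=(1-a)x+\max\big(ay,\ by-(b-a)x\big)\le(1-a)x+c\ell(y).$$
Consequently,
$$\rho(X)\le(1-a)x+c=\varepsilon by_*+c\big(1-\varepsilon y_*^{1/a}\big).$$
Either $y_*=y_1$ and $c=1$, or the last bracket vanishes. In both cases the bound equals $1+\varepsilon(by_*-y_*^{1/a})$.

*Lower bound.* Put $w=\varepsilon y_*^{1/a}\le1$, and consider a tree with two branches.

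The first branch has probability $w$. It pays $y_*$ if $n$ successively revealed independent trials, each with success probability $p_n=y_*^{-1/(an)}$, all succeed, and it pays $0$ otherwise. By (2.1) with $x=1$, the indicator of an event of probability $p$ has risk at most $1-a(1-p)$. The iterated value of this branch is therefore at most $y_*(1-a(1-p_n))^n$, which tends to $1$.

The second branch pays $L>1$ with probability $1/(bL)$, and $0$ otherwise. Its risk is at most $1$. Hence $\limsup_nR_0\le1$.

For every $n$, the payoff $X$ equals $y_*$ with probability $\varepsilon$ and $L$ with probability $q=(1-w)/(bL)$. For large $L$, use the density that equals $b$ on $\{X=L\}$ and on a part of $\{X=y_*\}$ of probability $\varepsilon-q$, and equals $a$ elsewhere. This gives
$$\rho(X)\ge1-w+b(\varepsilon-q)y_*.$$
Apply (6.2), and let $n\to\infty$ and then $L\to\infty$. □

### 7.2 Proof of Theorem 4.2

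We start from a nearly optimal stopping time and add just enough random stopping to satisfy each self. The following lemma bounds the resulting loss by the increase in conditional risk, which prevents the losses from accumulating. For a law $\nu$ on $[0,\infty)$ with finite mean, put
$$\Psi_x(\nu)=\int f_x\,d\nu+\frac m\alpha\,\rho(\nu).$$
By (2.1), $\Psi_x$ is an infimum of affine functions of $\nu$. It therefore satisfies Jensen's inequality for mixtures.

**Lemma 7.1** *Let $c\ge0$, and let $h$ be the smallest number in $[0,1]$ for which $\mu=h\delta_c+(1-h)\nu$ satisfies $\rho(\mu)\ge c$. Then $\Psi_x(\mu)\ge\Psi_x(\nu)$ for every $x$.*

*Proof* If $\rho(\nu)\ge c$, then $h=0$. Otherwise $0<h\le m$, and $\rho(\mu)=c$ by continuity in $h$. Let $q$ be a minimiser in (2.1) for $\mu$, and put $d=c-q$ and $u=\int(y-q)^+d\nu$. Then $d\ge0$ and $md=hd+(1-h)u$, so that
$$u=d\,\frac{m-h}{1-h}\le md.$$
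Using $q$ as a trial value in (2.1) for $\nu$, we get
$$\rho(\mu)-\rho(\nu)\ge d-\frac um=\frac{\alpha hd}{m(1-h)}\ge\frac{\alpha hd}m.$$
On the other hand, $(y-x)^+-(c-x)^+\le(y-c)^+\le(y-q)^+$. Hence
$$\int f_x\,d\nu-\int f_x\,d\mu\le\frac{hu}m\le hd\le\frac m\alpha\big(\rho(\mu)-\rho(\nu)\big).\qquad\square$$

*Proof of part 1). Step 1: A finite grid.* Let $\tau$ take values in $\{0=t_0<\dots<t_N=T\}$. We define $\mathcal F_{t_j}$-measurable stopping probabilities $h_j$ and random laws $\mu_j$ backwards in $j$.

On $\{\tau\le t_j\}$, put $h_j=1$ and $\mu_j=\delta_{Y_{t_j}}$. On $\{\tau>t_j\}$, let $\nu_j=E[\mu_{j+1}|\mathcal F_{t_j}]$, and take $h_j$ and $\mu_j$ from Lemma 7.1 with $\nu=\nu_j$ and $c=Y_{t_j}$. These choices are measurable, because $\rho$ is continuous in the Wasserstein distance.

Let $A_t=1-\prod_{t_j\le t}(1-h_j)$. Then $\mu_j$ is the conditional law of the stopped reward, given $\mathcal F_{t_j}$ and no stopping before $t_j$. Since $\rho(\mu_j)\ge Y_{t_j}$, we have
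$$E\Big[\int_{[t_j,T]}\big(f_x(Y_s)-Y_{t_j}\big)\,dA_s\,\Big|\,\mathcal F_{t_j}\Big]\ge0\qquad\text{for all }j\text{ and }x.\tag{7.1}$$

We claim that $\Psi_x(\mu_j)\ge E[f_x(Y_\tau)|\mathcal F_{t_j}]$ on $\{\tau\ge t_j\}$. On $\{\tau=t_j\}$, this holds because $Y\ge0$. On $\{\tau>t_j\}$, it follows by backward induction from
$$\Psi_x(\mu_j)\ge\Psi_x(\nu_j)\ge E[\Psi_x(\mu_{j+1})|\mathcal F_{t_j}].$$
Take $j=0$ and minimise over $x$. Since $1+m/\alpha=1/\alpha$, we obtain $\rho(\mu_0)\ge\alpha\rho(Y_\tau)$. In other words,
$$E\Big[\int_{[0,T]}f_x(Y_s)\,dA_s\Big]\ge\alpha\rho(Y_\tau)\qquad\text{for all }x.\tag{7.2}$$

*Step 2: Passage to the limit.* This is a compactness argument in the spirit of Baxter and Chacon [1]. Since $Y$ is continuous and $\rho$ is Lipschitz on $L^1$, there are stopping times $\tau^n$ on nested dyadic grids with vanishing mesh such that $\rho(Y_{\tau^n})\to V$. Let $A^n$ be the corresponding rules from Step 1.

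By weak compactness in $L^2$ and Mazur's lemma, there are convex combinations $\bar A^n$ of $A^n,A^{n+1},\dots$ that converge a.s. at every dyadic time. Let $A$ be the right-continuous regularisation of the limit, with $A_T=1$. Then $A$ is a mixed rule, and $d\bar A^n\to dA$ weakly on $[0,T]$ a.s. By (7.2) and dominated convergence, the payoff of $A$ is at least $\alpha V$.

Inequality (7.1) is linear in the rule, so it holds for $\bar A^n$ at all points of the $n$th grid. Fix $t<T$ with $\Delta A_t=0$ a.s., and let $t^n\downarrow t$ with $t^n$ in the $n$th grid. Integrate (7.1) at $t^n$ over an event in $\mathcal F_t$, and let $n\to\infty$. This gives (4.1) at $t$. Only countably many $t$ have been excluded, and for these (4.1) follows by taking limits from the right. □

*Proof of part 2).* After rescaling time, let $T=3$. Let $L>1$, and let $D$ be an event of probability $m^2/(4L)$ determined by the Brownian increment over $[1,2]$. Put
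$$Y_t=(1-t)^++(t-2)^+L1_D.$$
Stop at a small time $\delta>0$ on an event in $\mathcal F_\delta$ of probability $m$, and at time $3$ otherwise. This shows that
$$V\ge\frac{\alpha m}4+\Big(1-\frac{\alpha m}{4L}\Big)(1-\delta).$$
The right-hand side is at least $1+\alpha m/4-\eta$ for large $L$ and small $\delta$.

Let $A$ be a mixed equilibrium, and put $S(y)=E[1-A_{1-y}]$ for $y\in[0,1]$. This function is nondecreasing. It suffices to show that $S(0)=0$, because then the stopped reward is at most $1$.

Take expectations in (4.1) with $t=1-y$ and $0\le x<y$. Since $D$ is independent of $A_1$, we obtain
$$(y-x)S(y)\le\frac{y-x}m\big(S(y)-S(x)\big)+\frac m4S(0).\tag{7.3}$$
Suppose that $S(0)>0$. Put $y_0=1$ and
$$y_{k+1}=y_k-\frac{mS(0)}{2S(y_k)},$$
and let $N$ be the first index with $y_{N+1}<0$. It is finite, since each step has length at least $mS(0)/2$. For $k<N$, inequality (7.3) gives $S(y_{k+1})\le(1-m/2)S(y_k)$. Hence $S(0)\le(1-m/2)^{N-k}S(y_k)$ for $k\le N$, and
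$$1<\sum_{k=0}^N\frac{mS(0)}{2S(y_k)}\le\frac m2\sum_{i\ge0}\Big(1-\frac m2\Big)^i=1.$$
This is a contradiction. □

## 8 Proof of Proposition 5.1

1) Let $F$ be as in Sect. 6.2. Since $w\le v$, we have $F(w)\ge0$. Lemma 6.2 gives
$$\ell_w\big(\rho(Y_\tau)\big)\ge E[\ell_w(Y_\tau)]\ge-\delta=\ell_w(w-\delta),$$
which is the first claim. Next, let $D=\{\sigma<\tau,\ Y_\sigma>\rho_\sigma(Y_\tau)\}$. Compare $\tau$ with the stopping time that equals $\sigma$ on $D$ and $\tau$ elsewhere. By Lemma 6.2 and $\ell_w'\ge1$,
$$\delta\ge E\big[1_D\big(\ell_w(Y_\sigma)-E[\ell_w(Y_\tau)|\mathcal F_\sigma]\big)\big]\ge E\big[1_D\big(Y_\sigma-\rho_\sigma(Y_\tau)\big)\big].$$

2) Suppose that $\sup_t(Y_t-\ell_0^{-1}(M_t))\le w$ a.s. Then $w\ge0$ and $\ell_w(Y)\le M$. Optional sampling gives $F(w)\le0$, and hence $w\ge v$.

Conversely, $U_0=0$ implies $\ell_v(Y)\le U\le M^*$. Thus $Y_t-\ell_0^{-1}(M_t^*)\le v$ for all $t$. By Lemma 6.1, we have $M^*_{\tau_\eta}=U_{\tau_\eta}\le\ell_v(Y_{\tau_\eta})+\eta$. Since $\ell_0^{-1}$ is increasing and $1$-Lipschitz,
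$$Y_{\tau_\eta}-\ell_0^{-1}(M^*_{\tau_\eta})\ge v-\eta.$$
Letting $\eta\downarrow0$ along a sequence completes the proof. □

**Remark 8.1** For $AV@R_\alpha$, the level $v$ is the optimal stopping value for the expectile at level $1/(2-\alpha)$. In this case, Step 4 in Sect. 6.2 also follows from the known dual representation of expectiles; see Bellini et al. [3].
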